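# Logistic Gaussian process priors on unbounded domains: an exact moment threshold for posterior consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the moment condition under which a logistic Gaussian process prior consistently estimates a density on $\mathbb R^d$. The prior is centered at a density with tails $\exp(-|x|^p)$. It has a squared exponential covariance, a random bandwidth, and an amplitude with prior tail $\exp(-t^r)$. The posterior is strongly consistent at every density of finite entropy that has a moment of order $\min\{p,\,2pr/(r+2)\}$. Under a moment condition of any lower order it is generically not even weakly consistent. With a fixed amplitude and a normal center, consistency fails at the Cauchy density, even after restriction to a bounded interval. With a half-Cauchy amplitude any positive moment suffices, although the true density may then be at infinite Kullback–Leibler divergence from almost every draw of the prior.

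*Keywords:* Gaussian process; Heavy tails; Logistic transformation; Nonparametric density estimation; Posterior inconsistency

## 1. Introduction

The logistic Gaussian process of Leonard (1978) and Lenk (1988) perturbs a prior guess $g$ by the exponential of a Gaussian process and renormalizes. Tokdar and Ghosh (2007) proved its posterior consistency on a bounded interval, with a prior on the bandwidth, and left the unbounded case open. Van der Vaart and van Zanten (2009) showed that the squared exponential version adapts to every smoothness level on a cube. They also raised the question of the whole space, at the end of their introduction. They expected that consistency would require some restriction on the tails, and that without one the posterior would still converge on compact sets.

Unbounded data have since been handled by mapping them to the unit interval (Tokdar, 2007; Tokdar et al., 2022). This gives a different prior, whose process is stationary on the quantile scale. We treat the original construction, with a stationary process on $\mathbb R^d$. We find the exact moment restriction, and we show that the expectation about compact sets is false for density estimation.

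The answer depends on the prior of the amplitude of the process. For a normal $g$, in every dimension, it is as follows.

| Amplitude | Order of the moment required |
|---|---|
| fixed, bounded or half-normal | $2$ |
| exponential or gamma | $4/3$ |
| half-Cauchy, inverse gamma or lognormal | any positive order |

The failure below the threshold is severe. Take a normal $g$, a fixed amplitude, a gamma prior on the inverse bandwidth, and Cauchy observations. The outliers drive the bandwidth to infinity, at least as fast as $n^{1/3-o(1)}$. The posterior then concentrates on densities whose logarithms are nearly quadratic on every bounded interval.

This phenomenon has two precedents. Freedman and Diaconis (1983) showed that mixtures of tail-free priors on the integers can be inconsistent. Schuster and Gregory (1981) found that heavy tails ruin likelihood cross-validation of a kernel bandwidth. Our use of category follows Freedman (1965). On the positive side, Tokdar (2006) obtained weak consistency at heavy-tailed densities for Dirichlet mixtures of normals by verifying the Kullback–Leibler condition of Schwartz (1965). That route cannot give the last two rows of the table, because the Kullback–Leibler support there contains no density of infinite variance.

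Section 2 describes the prior. Section 3 recalls the notions of consistency and states the main theorem. Its negative half is proved in Section 4, together with the Cauchy example, and its positive half in Section 5. The Appendix proves a lemma on level sets, which takes the place of the usual sieve and needs no condition on the amplitude.

## 2. Logistic Gaussian process priors on $\mathbb R^d$

Write $f_w=e^w/\int e^w$. Let $g=e^\mu$ be a density on $\mathbb R^d$ and put $V=-\mu$. Let $Z$ be the mean zero Gaussian process with smooth paths and covariance $\sigma_0(x-y)$, where $\sigma_0(x)=e^{-|x|^2/2}$. The prior is
$$
f=f_{\mu+W},\qquad W(x)=\tau Z(\beta x),\qquad \tau\sim G,\quad \beta\sim H, \tag{1}
$$
with $Z$, the amplitude $\tau>0$ and the inverse bandwidth $\beta>0$ independent. We write $\Pi$ both for their joint law and for the law of $f$. The priors of Tokdar and Ghosh and of van der Vaart and van Zanten have $\tau=1$. Riihimäki and Vehtari (2014) use a half-Cauchy amplitude.

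Let $|D^kv|$ denote the largest absolute value of a partial derivative of $v$ of order $k$. Positive constants $c,C$ may change from line to line. Condition (A1) below is assumed throughout.

**(A1)** $V$ is continuous. For some $p>0$, outside some ball, $V$ is smooth, $V(x)\ge c|x|^p$, and $|D^kV(x)|\le C_k|x|^{p-k}$ for all $k\ge0$.

**(A2)** $G$ has tail order $r\in[0,\infty]$. For $0<r<\infty$ this means that, for large $t$,
$$
G([t,2t])\ge e^{-Ct^r},\qquad G([t,\infty))\le e^{-ct^r}.
$$
For $r=0$ it means that the first inequality holds with every positive exponent. For $r=\infty$ it means that $G$ has bounded support.

Define
$$
\kappa=\frac{2pr}{r+2}\quad(\kappa=2p\text{ if }r=\infty),\qquad \alpha^*=\min(p,\kappa).
$$

**(A3)** $\Pr(\beta^d>t)\le e^{-ct}$ for large $t$.

**(A4)** If $r>0$, then $H([b,2b])\ge\exp(-Cb^{-\kappa})$ for small $b$.

Normal densities satisfy (A1) with $p=2$, and the Laplace and logistic densities with $p=1$. Conditions (A3) and (A4) hold when $\beta^d$ has a gamma distribution.

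The reproducing kernel Hilbert space $\mathbb H_b$ of $Z(b\,\cdot)$ has norm
$$
\|h\|_{\mathbb H_b}^2=c_d\,b^d\int|\hat h(\omega)|^2e^{|\omega|^2/(2b^2)}\,d\omega . \tag{2}
$$
As in van der Vaart and van Zanten (2009), we approximate by band-limited functions. Fix a real Schwartz function $\psi$ such that $\hat\psi$ is supported in the unit ball and equals one near zero. Put $\psi_\lambda(x)=\lambda^d\psi(\lambda x)$. For $v\in C_c^\infty$ and $k\ge1$, Taylor's formula and (2) give
$$
\|v*\psi_\lambda-v\|_\infty\le C_k\lambda^{-k}\|D^kv\|_\infty,\qquad
\|v*\psi_\lambda\|_{\mathbb H_b}^2\le Cb^de^{\lambda^2/(2b^2)}\|v\|_2^2 . \tag{3}
$$

We shall use Borell's inequality in the following form. A continuous seminorm of $Z$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2\sigma^2)}$, where $\sigma$ is its supremum over the unit ball of $\mathbb H_1$. Applied on each unit cube of the lattice, it shows that
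$$
\sup_y\ |Z(y)|/\log(e+|y|)<\infty\quad\text{a.s.} \tag{4}
$$
In particular, (1) is well defined.

**Lemma 2.1.** *There are constants $C_0,C$, depending only on $d$, with the following property. Fix $b,t,\varepsilon>0$ and a union $\Omega$ of $\nu$ unit cubes. Let $\mathscr E$ be the set of continuous functions $\zeta$ such that*
$$
|\zeta(x)|\le\varepsilon\ \text{ if } bx\in\Omega,\qquad |\zeta(x)|\le C_0t\log(e+b|x|)\ \text{ for all }x .
$$
*Then for every $h\in\mathbb H_b$ and every finite, possibly empty, list of points $x_i$,*
$$
E\Big[e^{\sum_i(W-h)(x_i)}\,1\{W-h\in\mathscr E\}\ \Big|\ \tau=t,\beta=b\Big]
\ge\frac12\exp\Big\{-\frac{\|h\|_{\mathbb H_b}^2}{2t^2}-C\nu\log^{d+1}\Big(e+\frac t\varepsilon\Big)\Big\}.
$$

**Proof.** By the Cameron–Martin formula, the left side equals $\exp\{-\|h\|^2_{\mathbb H_b}/(2t^2)\}\,E[e^Y;W\in\mathscr E]$ for a measurable linear functional $Y$ of $W$. Since $\mathscr E$ is symmetric, the last expectation equals $E[\cosh Y;W\in\mathscr E]\ge\Pr(W\in\mathscr E)$.

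Choose $C_0$ so that the supremum in (4) is at most $C_0$ with probability at least $1/2$. Lemma 4.6 of van der Vaart and van Zanten (2009) gives
$$
\Pr\Big(\sup_{[0,1]^d}|Z|\le s\Big)\ge\exp\{-C\log^{d+1}(e+1/s)\}.
$$
By the Gaussian correlation inequality (Royen, 2014), the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities. The result follows. □

**Lemma 2.2.** *Assume (A2) with $r>0$. Suppose $\Pr(|Y|>\tau s\mid\tau,\beta)\le Ce^{-cs^2}$ for all $s>0$. Then, with new constants depending only on these and on $G$,*
$$
\Pr(|Y|>y)\le C\exp(-cy^{\kappa/p}),\qquad y>0.
$$
*If $r>2$, then also $Ee^{sY}\le C\exp(Cs^{\kappa/(\kappa-p)})$ for $s\ge0$.*

**Proof.** The first bound is immediate if $r=\infty$. Otherwise, split according to whether $\tau>y^{2/(r+2)}$. If $r>2$, then $\kappa/p>1$ has conjugate exponent $\kappa/(\kappa-p)$, and Young's inequality gives the second bound. □

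## 3. Basics of consistency and the main theorem

Let $X_1,X_2,\ldots$ be independent with density $f_0$, and let $\Pi_n$ be the posterior given the first $n$ of them. "Eventually" will mean almost surely for all large $n$.

**Definition.** $\Pi$ is *weakly (strongly) consistent* at $f_0$ if $\Pi_n(\mathscr U)\to1$ almost surely for each weak ($L_1$) neighborhood $\mathscr U$ of $f_0$.

**Definition.** Put $K(f_0,f)=\int f_0\log(f_0/f)$. We write $f_0\in KL(\Pi)$ if $\Pi(K(f_0,f)<\varepsilon)>0$ for all $\varepsilon>0$. We say that $f_0$ has *finite entropy* if $\int f_0\log^+f_0<\infty$.

Let $\mathscr D_\alpha$ be the set of continuous densities that vanish at infinity and have a finite moment of order $\alpha$. It is complete under the metric $\|f_1-f_2\|_\infty+\int(1+|x|^\alpha)|f_1-f_2|$. All its members have finite entropy, and the compactly supported ones are dense.

**Theorem 3.1.** *Assume (A1)–(A4) and let $\alpha>0$.*

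(a) *If $\alpha\ge\alpha^*$, then $\Pi$ is strongly consistent at every $f_0$ of finite entropy with $\int|x|^\alpha f_0<\infty$.*

(b) *If $\alpha<\alpha^*$, then the densities at which $\Pi$ is weakly consistent, even in probability, form a meager subset of $\mathscr D_\alpha$.*

Part (b) follows from Theorem 4.3, and part (a) from Theorems 5.3 and 5.5.

**Remark.** The threshold has a simple explanation. Ignoring an observation at distance $R$ costs $R^p$ in log likelihood. Raising $W$ there to the height $R^p$ costs $R^{2p}/\tau^2+\tau^r$ in log prior probability, which is of order $R^\kappa$ for the best $\tau$. The cheaper option costs $R^{\alpha^*}$. When this exceeds $n$ for the largest observations, they choose the bandwidth, and the bulk of the sample does not.

To detect inconsistency we use the next lemma. Put $m=\lfloor p\rfloor+1$, and for a ball $B$ let $f^B=f1_B/\int_Bf$.

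**Lemma 3.2.** *Let $B$ be an open ball with $P_{f_0}(B)>0$, on which $\log(f_0/g)$ is not a.e. equal to a polynomial of degree at most $p$. Then for some $\varepsilon>0$, the densities $f^B$ with $\sup_B|D^m\log(f/g)|<\varepsilon$ all lie outside a weak neighborhood of $f_0^B$. The corresponding densities $f$ lie outside a weak neighborhood of $f_0$.*

**Proof.** If the first claim fails, Taylor's formula gives polynomials $Q_j$ of degree less than $m$ and densities $f_j^B=ge^{Q_j+o(1)}$ on $B$ that converge weakly to $f_0^B$. The $Q_j$ have no bounded subsequence, since its limit would make $\log(f_0/g)$ a polynomial on $B$. So along a subsequence $\|Q_j\|\to\infty$ and $Q_j/\|Q_j\|\to Q\ne0$.

Since $\int f_j^B=1$, we have $Q\le0$ on $B$. Hence $f_j^B\to0$ locally uniformly on the open set $B\cap\{Q<0\}$. This set has full Lebesgue measure in $B$, which contradicts the convergence to $f_0^B$. The second claim follows because $f\mapsto f^B$ is weakly continuous at $f_0$. □

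## 4. Failure of weak consistency

For $R>1$ and $0<\delta<1$ define the events
$$
\mathscr A=\{\beta\ge R^{\delta-1}\},\qquad
\mathscr A'=\Big\{\tau\sup_{|y|\le1}|D^mZ(y)|>R^{p+\delta}\Big\}.
$$
Borell's inequality and Lemma 2.2 give
$$
\Pi(\mathscr A')\le C\exp(-cR^{\kappa+\kappa\delta/p}). \tag{5}
$$
Outside $\mathscr A\cup\mathscr A'$,
$$
\sup_{|x|\le R^{1-\delta}}|D^m\log(f/g)(x)|\le R^{\,p-m+(m+1)\delta}. \tag{6}
$$
For small $\delta$ the right side tends to zero as $R\to\infty$. In view of Lemma 3.2, we want to show that $\mathscr A\cup\mathscr A'$ has small posterior probability.

The following lemma says that a process with a short bandwidth cannot cheaply be large at many scattered points. Write $B_S=\{|x|\le S\}$. For points $x_1,\ldots,x_N$ put
$$
\xi=\frac1N\sum_{i=1}^NW(x_i)-\frac1{|B_S|}\int_{B_S}W .
$$
Given $(\tau,\beta)$, this is a mean zero normal variable with variance at most $4\tau^2$.

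**Lemma 4.1.** *There is a constant $C_1$ such that, for large $S$,*
$$
\prod_{i=1}^N(f/g)(x_i)\le\exp(N\xi+C_1NS^p). \tag{7}
$$
*Suppose $b>0$, $N\ge2$, and the $x_i$ are drawn independently from a density bounded by $CS^{-d}$. Then with probability at least $1-e^{-c\sqrt N}$ they satisfy*
$$
\operatorname{Var}(\xi\mid\tau,\beta)\le C\tau^2\{N^{-1/4}+(bS)^{-d}\}\quad\text{for all }\beta\ge b. \tag{8}
$$

**Proof.** Jensen's inequality on $B_S$ gives $\log\int e^{\mu+W}\ge|B_S|^{-1}\int_{B_S}W-C_1S^p$, and (7) follows. For $\beta\ge b$ the variance is at most
$$
2\tau^2\Big\{\frac1{N^2}\sum_{i,j}\sigma_0(b(x_i-x_j))+\frac1{|B_S|^2}\int_{B_S}\int_{B_S}\sigma_0(b(x-y))\,dx\,dy\Big\}.
$$
The second term in braces is at most $C(bS)^{-d}$. The first is at most $1/N$ plus a $U$-statistic with kernel in $[0,1]$ and mean at most $C(bS)^{-d}$. By Hoeffding (1963), this statistic exceeds its mean by $s$ with probability at most $\exp(-2\lfloor N/2\rfloor s^2)$. Take $s=N^{-1/4}$. □

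Our first theorem covers the fixed amplitude and the familiar heavy-tailed laws.

**Theorem 4.2.** *Assume (A2) with $2<r\le\infty$, and (A4). Let $f_0$ have finite entropy and satisfy*
$$
f_0(x)\le C|x|^{-d-\alpha},\qquad P_{f_0}(|X|>s)\ge cs^{-\alpha} \tag{9}
$$
*for large $|x|$ and $s$. Suppose that $0<\alpha<p$, or that $g$ is normal and $\alpha=p=2$. Put $R=n^{1/(\kappa-p+\alpha)}$. Then for every $\delta\in(0,1)$,*
$$
\Pi_n\big(\beta<R^{\delta-1}\text{ and (6) holds}\big)\to1\quad\text{a.s.}
$$
*Consequently, unless $\log(f_0/g)$ is a polynomial of degree at most $p$, some weak neighborhood of $f_0$ has posterior probability tending to zero almost surely.*

**Proof.** Here $\kappa>p$. Fix a small $\eta\in(0,\delta/2)$ and put
$$
S=R^{1-\eta},\qquad \ell=R^{1-\eta/2},\qquad J=\{i\le n:|X_i|>S\},\qquad N=|J|.
$$
Let $L_n=\prod_{i\le n}(f/g)(X_i)$ and $M(s)=\int_{B_s}Vf_0$.

By (9) there is $A>1$ with $P_{f_0}(s<|X|\le As)\asymp s^{-\alpha}$. Thus $M(s)\asymp s^{p-\alpha}$ if $\alpha<p$. If $\alpha=p$, then $M(s)\asymp\log s$, and $M(s')-M(s)\ge c\log(s'/s)$ when $s$ and $s'/s$ are large.

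For each fixed sequence $s=s_n\in[S,R]$, the quantity $ns^{-\alpha}\ge R^{\kappa-p}$ grows like a power of $n$. Bernstein's inequality and the Borel–Cantelli lemma then give, almost surely,
$$
\sum_{|X_i|\le s}V(X_i)\sim nM(s),\qquad
\#\{i:s<|X_i|\le As\}\asymp ns^{-\alpha},\qquad N\asymp nS^{-\alpha}. \tag{10}
$$

*Step 1: a lower bound for $\int L_n\,d\Pi$.* Restrict to $\beta\in[1/\ell,2/\ell]$ and $\tau\in[t,2t]$, where $t=\ell^{p-\kappa/2}$. If $r=\infty$, take instead a fixed $t$ with $G([t,2t])>0$. Since $r(p-\kappa/2)=\kappa$ for finite $r$, this restriction has prior probability at least $e^{-C\ell^\kappa}$.

If $\alpha<p$, let $h(x)=a\beta^{-p}|\beta x|^{2m}\sigma_0(\beta x)$. For a small constant $a$ we have $0\le h\le V/2+C$. The observations with $\ell<|X_i|\le A\ell$ give $\sum h(X_i)\ge cn\ell^{p-\alpha}$.

If $g$ is normal and $\alpha=2$, let $h(x)=(1-\varepsilon)V_2(x)\sigma_0(\beta x)$, where $V_2$ is the quadratic part of $V$ and $\varepsilon>0$ is small. Then $0\le h\le(1-\varepsilon/2)V+C_\varepsilon$. Also $h\ge(1-2\varepsilon)V-C_\varepsilon$ on a ball of radius $c_\varepsilon\ell$. Hence eventually
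$$
\sum h(X_i)\ge(1-3\varepsilon)nM(c_\varepsilon\ell)-C_\varepsilon n .
$$

In both cases $\|h\|_{\mathbb H_\beta}\le C\ell^p$ by (2). Apply Lemma 2.1 with $\Omega=[-1,1]^d$, tolerance $1$, and the points $X_i$. Every $\zeta\in\mathscr E$ satisfies $|\zeta|\le1$ on $\{|\beta x|\le1\}$, and $|\zeta|=o(V)$ uniformly elsewhere. So $\int e^{\mu+h+\zeta}\le C$, and
$$
\log\int L_n\,d\Pi\ge\inf_{\beta\in[1/\ell,2/\ell]}\sum h(X_i)-Cn-C\ell^\kappa .
$$
Since $n=R^{\kappa-p+\alpha}$, we have $\ell^\kappa=o(n\ell^{p-\alpha})$. We conclude that
$$
\frac1{nS^{p-\alpha}}\Big\{\log\int L_n\,d\Pi-\sum_{i\notin J}V(X_i)\Big\}\to\infty\quad\text{a.s.} \tag{11}
$$
For $\alpha<p$ this uses $\ell/S\to\infty$. For $\alpha=p$ the left side is at least $(c\eta-C\varepsilon)\log R-C_\varepsilon$, and we take $\varepsilon$ small relative to $\eta$.

*Step 2: reduction to the outliers.* Form $\xi$ from the points $X_i$, $i\in J$, and let $\mathscr S$ be $\mathscr A$ or $\mathscr A'$. By (7),
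$$
\int_{\mathscr S}L_n\,d\Pi\le e^{C_1NS^p}\prod_{i\notin J}\frac{f_0}{g}(X_i)\int_{\mathscr S}e^{N\xi}\prod_{i\notin J}\frac f{f_0}(X_i)\,d\Pi .
$$
Condition on $J$ and $(X_i)_{i\in J}$. The last integral has conditional mean at most
$$
P_{f_0}(B_S)^{-n}\int_{\mathscr S}e^{N\xi}d\Pi\le2^n\int_{\mathscr S}e^{N\xi}d\Pi .
$$
By Markov's inequality it is eventually at most $e^n\int_{\mathscr S}e^{N\xi}d\Pi$. Moreover $\sum\log^+f_0(X_i)=O(n)$ and $NS^p=O(nS^{p-\alpha})$. Since $nS^{p-\alpha}=R^{\kappa-\eta(p-\alpha)}$, (11) shows that eventually
$$
\Pi_n(\mathscr S)\le\exp\big(-R^{\kappa-\eta(p-\alpha)}\big)\int_{\mathscr S}e^{N\xi}\,d\Pi . \tag{12}
$$

*Step 3: the two events.* We have $N\asymp R^{\kappa-p+\alpha\eta}$. Given $J$, the points $X_i$, $i\in J$, are independent with density at most $CS^{-d}$. Apply (8) with $b=R^{\delta-1}$. Eventually $\operatorname{Var}(\xi\mid\tau,\beta)\le C\tau^2R^{-2\delta_1}$ on $\mathscr A$, where
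$$
\delta_1=\min\{(\kappa-p)/8,\ d\delta/4\}
$$
does not depend on $\eta$. Lemma 2.2, applied to $Y=R^{\delta_1}\xi1_{\mathscr A}$, gives
$$
\log\int_{\mathscr A}e^{N\xi}d\Pi\le C+CR^{\kappa-(\delta_1-\alpha\eta)\kappa/(\kappa-p)} .
$$
For small $\eta$ this is $o(R^{\kappa-\eta(p-\alpha)})$, so $\Pi_n(\mathscr A)\to0$ by (12).

By the Cauchy–Schwarz inequality, (5), and Lemma 2.2 with $Y=\xi$,
$$
\log\int_{\mathscr A'}e^{N\xi}d\Pi\le C-cR^{\kappa+\kappa\delta/p}+CR^{\kappa+\alpha\eta\kappa/(\kappa-p)} .
$$
For small $\eta$ this tends to $-\infty$, so $\Pi_n(\mathscr A')\to0$. The last assertion of the theorem follows from Lemma 3.2. □

**Remark.** Let $g$ be normal and $\tau=1$, and assume (A3) and (A4). By Theorems 4.2 and 5.3, *the posterior is consistent at a Student density if and only if it has more than two degrees of freedom.* Lemma 3.2 applies to a Student density on every ball $B$. With at most two degrees of freedom, the posterior therefore fails to recover even the conditional density on $B$. For the Cauchy density $R=n^{1/3}$, and (6) says that the third derivatives of $\log f$ are at most $n^{-1/3+o(1)}$ on bounded sets.

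The next theorem treats every $r>0$.

**Theorem 4.3.** *Assume (A2)–(A4) and $0<\alpha<\alpha^*$. Every $f_0$ in a residual subset of $\mathscr D_\alpha$ has a weak neighborhood $\mathscr U$ with $\liminf_nE_{f_0}\Pi_n(\mathscr U)=0$.*

**Proof.** Choose $\alpha'$ and $\theta$ with $\alpha<\alpha'<\alpha'+\theta<\alpha^*$. Let $f_*\in\mathscr D_\alpha$ have compact support, and let $\varphi$ be a continuous density supported in $\{1\le|x|\le2\}$. Put
$$
f_R(x)=(1-R^{-\alpha'})f_*(x)+R^{-\alpha'-d}\varphi(x/R),\qquad n=\lceil R^{\kappa-\alpha^*+\alpha'+\theta}\rceil .
$$
As $R\to\infty$, we have $f_R\to f_*$ in $\mathscr D_\alpha$, $n\to\infty$, and $n\log R=o(R^\kappa)$. We first show that, for every $\delta\in(0,1)$,
$$
E_{f_R}\Pi_n(\mathscr A\cup\mathscr A')\to0 . \tag{13}
$$

*Step 1: a lower bound.* Fix $\eta\in(0,1)$ and put $\ell=R^{1-\eta}$. Restrict to $\beta\in[1/\ell,2/\ell]$ and $\tau\in[t,2t]$, where $t=R^{p-\kappa/2}$, with the earlier convention if $r=\infty$. This has prior probability at least $e^{-CR^\kappa}$.

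Take a smooth $\chi$ with values in $[0,1]$, equal to one on $\{1\le|x|\le2\}$ and supported in $\{1/2\le|x|\le3\}$. Put $v(x)=V(x)\chi(x/R)$ and $h=v*\psi_{1/\ell}$. By (A1) and (3), with $k>p/\eta$,
$$
\|h-v\|_\infty\le C_kR^{p-k\eta}\le1,\qquad \|h\|^2_{\mathbb H_\beta}\le CR^{2p+d\eta}.
$$

Apply Lemma 2.1 with tolerance $1$ and $O(R^{d\eta})$ cubes covering $\{|y|\le6R^\eta\}$. If $W-h\in\mathscr E$, then $\mu+W\le C$ on $B_{3R}$ and $\mu+W\le-V/2$ elsewhere. Also $\mu+W\ge-C$ on the support of $f_R$. Hence $f\ge cR^{-d}$ on that support, and $\int\prod f(X_i)\,d\Pi\ge\exp(-CR^{\kappa+d\eta})$. As $\eta$ is arbitrary,
$$
\int\prod_{i\le n}f(X_i)\,d\Pi\ge\exp(-R^{\kappa+o(1)}), \tag{14}
$$
uniformly over samples in the support of $f_R$.

*Step 2: events of small prior probability.* For a nonrandom event $\mathscr S$ we have $E_{f_R}\int_{\mathscr S}\prod(f/f_R)(X_i)\,d\Pi\le\Pi(\mathscr S)$. Since the $f_R$ are uniformly bounded, (14) gives
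$$
E_{f_R}\Pi_n(\mathscr S)\le\exp(R^{\kappa+o(1)})\,\Pi(\mathscr S).
$$
By (5), this tends to zero for $\mathscr S=\mathscr A'$.

It also tends to zero for $\mathscr A''=\{\sup_{B_{3R}}|D^1W|>R^{C_2}\}$ if $C_2$ is large. Indeed, (A3) gives $\beta^d\le R^{\kappa+1}$ outside prior probability $\exp(-cR^{\kappa+1})$. It then suffices to apply Lemma 2.2 to $\tau\sup|D^1Z|$ on each of polynomially many unit cubes.

Outside $\mathscr A''$, the function $\log f$ has bounded oscillation on the balls of radius $R^{-C_2-p}$ centered in $B_{2R}$. Since $\int f=1$, it follows that $f\le R^C$ on $B_{2R}$.

*Step 3: short bandwidths.* Let $J=\{i:|X_i|\ge R\}$ and $N=|J|$. With probability tending to one, $N\asymp R^{\kappa-\alpha^*+\theta}$. Then $N\ge cR^\theta$ and $NR^p\ge cR^{\kappa+\theta}$.

Form $\xi$ from these $N$ points, with $S=c_1R$. If $c_1$ is small, (7) and (A1) give
$$
\prod_{i\in J}f(X_i)\le\exp\{N(\xi-2c_2R^p)\}
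$$
for some $c_2>0$. Hence, outside $\mathscr A''$,
$$
\prod_{i\le n}f(X_i)\le R^{Cn}\big(e^{-c_2NR^p}+1\{\xi>c_2R^p\}\big).
$$
By (8), with probability tending to one, $\operatorname{Var}(\xi\mid\tau,\beta)\le C\tau^2R^{-2\delta_2}$ on $\mathscr A$, for some $\delta_2>0$. Lemma 2.2 then yields
$$
\int_{\mathscr A\setminus\mathscr A''}\prod_{i\le n}f(X_i)\,d\Pi\le CR^{Cn}\big\{\exp(-cR^{\kappa+\theta})+\exp(-cR^{\kappa+\kappa\delta_2/p})\big\}.
$$
Comparison with (14) completes the proof of (13).

*Step 4: category.* Let $O_j$ consist of those $f_0\in\mathscr D_\alpha$ for which, for some $n\ge j$,
$$
E_{f_0}\Pi_n\Big(\sup_{B_j}|D^m\log(f/g)|<1/j\Big)>1-1/j .
$$
For fixed $n$ the left side is $L_1$-continuous in $f_0$, so $O_j$ is open. It is dense by (13) and (6).

The densities $ge^Q$, with $Q$ a polynomial of degree at most $p$, form a nowhere dense set. Indeed, by Lemma 3.2 every compactly supported density has a neighborhood that contains none of them. For every other member of $\bigcap_jO_j$, Lemma 3.2 supplies the required $\mathscr U$. □

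**Remark.** Wherever these two theorems give inconsistency, the Bayes estimate $\hat f_n=\int f\,d\Pi_n$ is also $L_1$-inconsistent. To see this, take a bounded $\phi$ and put $a_n=\int\phi\hat f_n$. The posterior second moment of $\int\phi f$ equals
$$
\int\phi(x)\,a_{n+1}(X_1,\ldots,X_n,x)\,\hat f_n(x)\,dx .
$$
If $\|\hat f_n-f_0\|_1\to0$ in probability, this tends to $(\int\phi f_0)^2$, while $a_n\to\int\phi f_0$. The posterior would then be weakly consistent in probability.

## 5. Strong consistency

A half-Cauchy amplitude must be allowed to reach $e^{cn}$ before its tail probability becomes exponentially small. Sieves that bound the derivatives of $W$ are then too large. We work instead with the level sets of $W$, which as a family do not depend on $\tau$. The following lemma is proved in the Appendix.

**Lemma 5.1.** *For every $\varepsilon\in(0,1)$ there is an integer $k_0$ with the following property. For each sufficiently large power of two $L$, there are $1+\log_2L$ linear spaces of Borel functions on $[0,1)^d$, each of dimension at most $(k_0L)^d$. For each $T\in(0,L]$, one of these spaces satisfies the following with probability at least $1-2e^{-L^d}$. For every $s\in\mathbb R$ it contains a function $Q$ such that*
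$$
\{Q<0\}\subset\{x\in[0,1)^d:Z(Tx)<s\},
$$
*and the difference of these two sets has Lebesgue measure at most $3\varepsilon$.*

**Theorem 5.2.** *Assume (A3), and let $G$ be arbitrary. Then $\Pi$ is strongly consistent at every $f_0$ for which*
$$
\liminf_n\frac1n\log\int\prod_{i\le n}\frac f{f_0}(X_i)\,d\Pi\ge0\quad\text{a.s.} \tag{15}
$$

**Proof.** Fix $\varepsilon>0$. Choose $f_1=g\sum_{j\le j_0}a_j1_{A_j}$ with $\|f_1-f_0\|_1<\varepsilon$, where $a_j>0$ and the $A_j$ are disjoint Borel subsets of a cube $I$. Choose $\varepsilon'\in(0,1)$ so that every set of Lebesgue measure at most $3\varepsilon'j_0|I|$ has $P_{f_0}$-probability less than $\varepsilon$.

Apply Lemma 5.1 with $\varepsilon'$, transferred to $I$ by stationarity and scaling, so that $T=\beta|I|^{1/d}$. Take $L$ with $2^{-d}\delta n<L^d\le\delta n$, where $\delta>0$ is chosen below. Let $F_n$ be the event that $T\le L$ and the conclusion of the lemma holds. By (A3), $\Pi(F_n^c)\le e^{-cn}$.

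Let $\mathscr C_n$ be the class of sets $\bigcup_j(A_j\cap\{Q_j<0\})$, with all $Q_j$ in the same one of the spaces. The negativity sets of a linear space have Vapnik–Chervonenkis dimension at most the dimension of the space. So $\mathscr C_n$ is a union of $1+\log_2L$ classes of dimension at most $j_0k_0^d\delta n$. By Sauer's lemma, for small $\delta$ it picks out at most $e^{n\varepsilon^2/64}$ subsets from any $n$ points.

Let $\mathbb P_n$ be the empirical measure, and let $\phi_n$ be the indicator of the event $\sup_{\mathscr C_n}|\mathbb P_n-P_{f_0}|>\varepsilon$. The Vapnik–Chervonenkis inequality gives
$$
E_{f_0}\phi_n\le8e^{n\varepsilon^2/64}e^{-n\varepsilon^2/32}.
$$
These three facts are in Devroye et al. (1996, Chapters 12 and 13). Thus $\phi_n=0$ eventually.

Suppose that $F_n$ occurs and $\|f-f_0\|_1>12\varepsilon$. For $B=\{f<f_1\}$,
$$
P_{f_0}(B)-P_f(B)\ge\int(f_1-f)^+-\varepsilon\ge\int(f_0-f)^+-2\varepsilon>4\varepsilon .
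$$
The set $B$ has the form $\bigcup_j(A_j\cap\{Z(\beta\,\cdot)<s_j\})$. It therefore contains some $B'\in\mathscr C_n$ with $P_{f_0}(B')-P_f(B')>3\varepsilon$. Hoeffding's inequality gives $E_f(1-\phi_n)\le e^{-8n\varepsilon^2}$. Consequently,
$$
E_{f_0}\Big[(1-\phi_n)\int_{\|f-f_0\|_1>12\varepsilon}\ \prod_{i\le n}\frac f{f_0}(X_i)\,d\Pi\Big]\le e^{-cn}+e^{-8n\varepsilon^2}.
$$
By the Borel–Cantelli lemma, the integral is eventually exponentially small. The result follows from (15). □

It remains to verify (15). We shall use the following fact. If $K(f_0,f_w)<\infty$, then
$$
\inf_{v\in C_c^\infty}K(f_0,f_{w+v})=0. \tag{16}
$$
To see it, note the identity
$$
K(f_0,f_{w+v})=K(f_0,f_w)-\int vf_0+\log\int e^vf_w . \tag{17}
$$
If $v$ is $\log(f_0/f_w)$ truncated at $\pm M$, the right side tends to zero as $M\to\infty$, by dominated convergence. Each such $v$ is a bounded a.e. limit of functions in $C_c^\infty$, and (16) follows.

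**Theorem 5.3.** *For any $G$ and $H$, the set $KL(\Pi)$ consists exactly of the densities of finite entropy with $\int|x|^pf_0<\infty$. Under (A3), $\Pi$ is strongly consistent at all of them.*

**Proof.** Such a density has $K(f_0,g)<\infty$. Choose $v\in C_c^\infty$ with $K(f_0,f_{\mu+v})<\varepsilon$, and $\lambda$ with $\|v*\psi_\lambda-v\|_\infty\le\varepsilon$. Fix $(\tau,\beta)$. By Lemma 2.1, for every $A$ there is positive probability that
$$
|W-v|\le2\varepsilon\ \text{ on }B_A,\qquad |W-v|\le\varepsilon+C_0\tau\log(e+\beta|x|)\ \text{ everywhere}.
$$
For large $A$, (17) then gives $K(f_0,f_{\mu+W})<7\varepsilon$. So $f_0\in KL(\Pi)$. This implies (15) (Schwartz, 1965), and Theorem 5.2 applies under (A3).

Conversely, by (4), almost every $f$ is bounded and satisfies $\int e^{V/2}f<\infty$. Suppose $K(f_0,f)<\infty$ for such an $f$. Then $f_0$ has finite entropy, and
$$
\tfrac12\int Vf_0\le K(f_0,f)+\log\int e^{V/2}f<\infty . \qquad\square
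$$

Outside $KL(\Pi)$, the sample paths that account for (15) must be chosen after seeing the data. We need paths that touch a prescribed ceiling at every observation and never cross it. They are built from the following function, which is one minus a kriging variance. Its norm is controlled however the observations cluster.

**Lemma 5.4.** *Fix $b,\lambda>0$. For any $N$ points of $\mathbb R^d$ there is a function $u$ with $0\le u\le1$, equal to one at these points, such that*

(i) *$\{u>1/2\}$ is covered by $CN$ unit cubes;*

(ii) *$\|(v*\psi_\lambda)u\|_{\mathbb H_\beta}\le C\|v\|_\infty\sqrt N$ for all $v\in C_c^\infty$ and $\beta\in[b,2b]$.*

*The constant $C$ depends only on $b$, $\lambda$ and $d$.*

**Proof.** Let $e_1,e_2,\ldots$ be an orthonormal basis of the span, in $\mathbb H_{b/\sqrt8}$, of the kernel sections at the given points. Put $u=\sum e_j^2$. Then $u(x)$ is the squared norm of the projection of the kernel section at $x$ onto this span. Kernel sections have norm one, so $0\le u\le1$, with $u=1$ at the given points.

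The kernel of $\mathbb H_{b/2}$ is the square of that of $\mathbb H_{b/\sqrt8}$. Restriction to the diagonal is therefore a contraction from $\mathbb H_{b/\sqrt8}\otimes\mathbb H_{b/\sqrt8}$ into $\mathbb H_{b/2}$ (Aronszajn, 1950). Applying it to $\sum e_j\otimes e_j$ gives $\|u\|^2_{\mathbb H_{b/2}}\le N$.

By Sobolev's inequality and (2), the sum of $\sup u^2$ over the unit cubes of the lattice is at most $CN$. This gives (i).

For (ii), write $u=\sum_{l\ge0}u^{(l)}$, where $u^{(l)}$ carries the frequencies $l\le|\omega|<l+1$. By (2), $\|u^{(l)}\|_2\le Ce^{-l^2/b^2}\sqrt N$. The product $(v*\psi_\lambda)u^{(l)}$ has frequencies $|\omega|\le l+1+\lambda$. Its norm in $\mathbb H_\beta$ is thus at most
$$
C\|v\|_\infty\sqrt N\,\exp\Big\{\frac{(l+1+\lambda)^2}{4b^2}-\frac{l^2}{b^2}\Big\},
$$
which is summable in $l$. □

**Theorem 5.5.** *Assume (A3). Suppose that $G([t,2t])\ge\exp(-C_Gt^r)$ for large $t$, for some $0<r<2$, and put $\kappa=2pr/(r+2)$. Then $\Pi$ is strongly consistent at every $f_0$ of finite entropy with $\int|x|^\kappa f_0<\infty$.*

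**Proof.** We verify (15). Fix $\varepsilon>0$.

*Step 1: the ceiling.* Take a smooth function $U$ equal to $V-(d+1)\log|x|$ outside a ball. Then $f_{\mu+U}\asymp(1+|x|)^{-d-1}$, so $K(f_0,f_{\mu+U})<\infty$. By (16), after adding to $U$ a function in $C_c^\infty$ and a constant, we may assume that
$$
K(f_0,f_{\mu+U})<\varepsilon,\qquad U\ge0,\qquad |D^kU|\le C_k(1+|x|)^{p-k},
$$
and that $U\ge c|x|^p$ for large $|x|$.

Choose $b$ with $H([b,2b])>0$, and choose $0<\eta<\min\{1/d,\,1/(pr)\}$. Put
$$
t=(\varepsilon n)^{1/r},\qquad z=t\log^2n,\qquad \rho_j=2^jn^\eta\quad(j\ge0).
$$
Restrict to $\beta\in[b,2b]$ and $\tau\in[t,2t]$. This has prior probability at least $ce^{-C_G\varepsilon n}$.

Our ceiling is $U+z$. The constant $z$ does not change the density, but it puts the ceiling above the ordinary fluctuations of $W$. We shall therefore have to constrain $W$ tightly only on a small set.

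*Step 2: a path that touches the ceiling.* Let $\chi$ be smooth, radial and nonincreasing, equal to one on $B_1$ and to zero outside $B_2$. Put $\varphi_0=\chi(\cdot/\rho_0)$ and $\varphi_j=\chi(\cdot/\rho_j)-\chi(\cdot/\rho_{j-1})$ for $j\ge1$. These form a partition of unity. Let $v_j=(U+z)\varphi_j$. For $k>p$,
$$
\|D^kv_j\|_\infty\le C_k(\rho_j^p+z)\rho_j^{-k}+C_k1\{j=0\}.
$$
If $k$ is large, the sum over $j$ is bounded uniformly in $n$. By (3) there is a $\lambda$, independent of $n$, with $\sum_j\|v_j*\psi_\lambda-v_j\|_\infty\le\varepsilon$.

For $j\ge1$, let $N_j$ be the number of observations in the support of $\varphi_j$. Let $u_j$ be the function of Lemma 5.4 for these observations, with $u_j=0$ if $N_j=0$. Set $u_0=1$ and
$$
u=\sum_j\varphi_ju_j,\qquad h=\sum_j(v_j*\psi_\lambda)u_j .
$$
Then
$$
0\le u\le1,\qquad u(X_i)=1\ \ (i\le n),\qquad |h-(U+z)u|\le\varepsilon . \tag{18}
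$$

The moment assumption gives, almost surely, $\sum_{i\le n}|X_i|^\kappa=O(n)$ and $X^*:=\max_{i\le n}|X_i|=o(n^{1/\kappa})$. Thus $N_j\le Cn\rho_j^{-\kappa}$, and $N_j=0$ when $\rho_j>2X^*$. Note also that $\rho_0^p\le z$ and $p-\kappa/2=\kappa/r$. By (3) and Lemma 5.4(ii),
$$
\begin{aligned}
\|h\|_{\mathbb H_\beta}&\le Cz\rho_0^{d/2}+C\sum_{j\ge1}(z+\rho_j^p)\sqrt{N_j}\\
&\le Cz\big(\rho_0^{d/2}+\sqrt n\,\rho_0^{-\kappa/2}\big)+C\sqrt n\,(X^*)^{\kappa/r}=o(t\sqrt n).
\end{aligned} \tag{19}
$$

*Step 3: paths near $h$.* By Lemma 5.4(i), the set $\{\beta x:u(x)>1/2\}$ is covered by
$$
\nu\le C(\rho_0^d+n\rho_0^{-\kappa})=O(n^{1-c})
$$
unit cubes. Apply Lemma 2.1 with these cubes and tolerance $\varepsilon$. By (19), the event $W-h\in\mathscr E$ has conditional prior probability $e^{-o(n)}$, uniformly in the admitted $(\tau,\beta)$.

For large $n$, every $\zeta\in\mathscr E$ satisfies $|\zeta|\le(U+z)/2$. Indeed, if $|x|\le t^{2/p}$, then $|\zeta(x)|\le Ct\log n=o(z)$. Otherwise $|\zeta(x)|\le C|x|^{p/2}\log|x|=o(U(x))$.

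Use this bound on $\{u\le1/2\}$, and the bound $|\zeta|\le\varepsilon$ on $\{u>1/2\}$. By (18), the event $W-h\in\mathscr E$ implies
$$
W\le U+z+2\varepsilon\ \text{ on }\mathbb R^d,\qquad W(X_i)\ge U(X_i)+z-2\varepsilon\ \ (i\le n).
$$
Hence $f(X_i)\ge e^{-4\varepsilon}f_{\mu+U}(X_i)$ for all $i\le n$. By the law of large numbers, the lower limit in (15) is at least $-(C_G+5)\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves (15), and Theorem 5.2 applies. □

Theorem 3.1(a) now follows. For $r\ge2$ use Theorem 5.3, and for $0<r<2$ use Theorem 5.5. For $r=0$, use Theorem 5.5 with a positive exponent so small that the corresponding $\kappa$ is at most $\alpha$.

**Remark.** For $0<r\le2$, Theorem 3.1 gives the exact order of the moment, but it does not decide what happens at a particular Student density below the threshold. We have also not treated covariances of finite smoothness, or rates of convergence.

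## Appendix A

*Proof of Lemma 5.1.* For each $k\in\{1,2,4,\ldots,L\}$, divide the cube into $(L/k)^d$ equal boxes. The $k$th space consists of the functions that are polynomials of degree less than $k_0k$ on each box. Its dimension is at most $(k_0L)^d$.

We work with $Z$ on $[0,T)^d$. Put $q=T/L\le1$. Let $k\le L$ be the largest power of two with $kq^2\le1$, and put $\theta=q\sqrt k\le1$. The boxes have side $kq=\theta\sqrt k$. Either $k=L$ and there is one box, or $kq^2>1/2$ and the side exceeds $1/\sqrt2$.

*Step 1: conditional variances.* By Vandermonde's formula,
$$
\det\big(e^{-q^2(i-j)^2/2}\big)_{0\le i,j\le l}=\prod_{0\le i<j\le l}\big(1-e^{-(j-i)q^2}\big).
$$
For $d=1$ this gives the classical expression $\prod_{i=1}^l(1-e^{-iq^2})$ for the variance of $Z(lq)$ given $Z(0),\ldots,Z((l-1)q)$. We have
$$
\prod_{i=1}^k(1-e^{-iq^2})\ge k!\,(q^2/2)^k\ge\{\theta^2/(2e)\}^k .
$$
If $k<L$, the factors with $i>k$ have product at least $\exp(-2\sum_{i>k}e^{-iq^2})\ge e^{-4k}$. So for $l<L$ the conditional variance is at least $(c_0\theta)^{2k}$, with $c_0$ an absolute constant.

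For general $d$, order the grid $y+q\{0,\ldots,L-1\}^d$ lexicographically. Its covariance matrix is a Kronecker power of the one-dimensional matrix, and the same is true of the Cholesky factor. Hence the value of $Z$ at a grid point, given any collection of earlier values, has standard deviation at least
$$
\sigma=(c_0\theta)^{dk}.
$$

*Step 2: $Z$ spends little time near any level.* Let $0<\eta<1/2$. For $y\in[0,q)^d$, let $N_y$ be the largest number of grid points whose values lie in one closed interval of length $2\eta\sigma$.

Any $j$ given points have this property with probability at most $(2\eta)^{j-1}$. Indeed, each value after the first must be within $2\eta\sigma$ of the first, and Step 1 bounds its conditional density by $1/(\sigma\sqrt{2\pi})$. Therefore
$$
\Pr(N_y>\varepsilon L^d)\le2^{L^d}(2\eta)^{\varepsilon L^d-1}\le\varepsilon e^{-L^d},
$$
if $\eta=\eta(\varepsilon)$ is small and $L$ is large.

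By Markov's inequality, with probability at least $1-e^{-L^d}$ we have $N_y\le\varepsilon L^d$ for all but a fraction $\varepsilon$ of the shifts $y$. Integrating over $y$ then gives, for all $s$ simultaneously,
$$
\big|\{x\in[0,T)^d:s-2\eta\sigma\le Z(x)\le s\}\big|\le2\varepsilon T^d. \tag{A.1}
$$

*Step 3: polynomial approximation.* Put $\nu=k_0k$, and let $M_B=\sup_B|D^\nu Z|$ for each box $B$. The sets $B+[0,1]^d$ have bounded overlap. Sobolev's inequality therefore gives
$$
\sum_BM_B^2\le C\,\Sigma(Z)^2,\qquad \Sigma(w)^2=\sum_{\nu\le|\gamma|\le\nu+d}\ \int_{[0,T+1]^d}(\partial^\gamma w)^2 .
$$
For $|\gamma|=j$ we have $E(\partial^\gamma Z(x))^2\le(2j)^j$. By (2), also $\int(\partial^\gamma h)^2\le C(2j)^j$ for $h$ in the unit ball of $\mathbb H_1$. Thus $E\,\Sigma(Z)^2\le(C\nu)^\nu L^d$, and $\Sigma(h)^2\le(C\nu)^\nu$ on that ball. Here $C$ depends only on $d$.

By Borell's inequality, $\sum_BM_B^2\le(C\nu)^\nu L^d$ with probability at least $1-e^{-L^d}$. On this event, all but a fraction $\varepsilon$ of the boxes satisfy $M_B^2\le(C\nu)^\nu k^d/\varepsilon$. Call these boxes good.

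On a good box, the Taylor polynomial $Q_B$ of degree $\nu-1$ differs from $Z$ by at most
$$
\frac{(d\theta\sqrt k)^\nu}{\nu!}M_B\le\Big(\frac{C\theta}{\sqrt{k_0}}\Big)^{k_0k}k^{d/2}\varepsilon^{-1/2}\le\eta\sigma .
$$
The last inequality holds for all $k\ge1$ and $\theta\le1$, once $k_0=k_0(\varepsilon,d)\ge d$ is large.

Given $s$, define $Q=Q_B+\eta\sigma-s$ on each good box and $Q=0$ on the others. Then $\{Q<0\}\subset\{Z<s\}$. The difference lies in the union of the other boxes and the set in (A.1), so it has measure at most $3\varepsilon T^d$. Rescaling to the unit cube finishes the proof. □
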